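# Lossless Defenses Against Gradient Reconstruction Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning perturb their gradients to prevent reconstruction of their data. Chen, Gürsoy and Lei (2024) choose the noise that maximizes a Cramér–Rao bound on the reconstruction error, given a budget on the variance of the one-step loss decrease. Their bound vanishes linearly with the budget. We determine how far this trade-off can be improved. For data of dimension $m$, a rank-one change to any Gaussian defense multiplies its utility cost by $\delta^2$ and its guaranteed error by only $\delta^{2/m}e^{-4/\sqrt m}$. In the worst case, no unbiased defense improves on the factor $\delta^{2/m}$. For nondegenerate networks with a dense first layer, the cost can be made exactly zero while a $1-o(1)$ fraction of the guarantee is kept. These defenses have diverging Fisher information. To analyze them, we extend the Bayesian Cramér–Rao bound of a nonlinear Gaussian channel to every channel within Kullback–Leibler divergence $o(m)$ of it, with no dependence on the number of model parameters.

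## 1 Introduction

In federated learning (FL), clients keep their data and send gradients to a server. A gradient can reveal the samples behind it (Zhu et al., 2019), so clients perturb it first. This raises the question of how much protection a given loss of training utility can buy.

Chen et al. (2024) turn the question into an optimization problem. Privacy is the mean squared error of the best attacker. Utility is measured by the mean and variance of the first-order decrease of the loss in one step. They lower bound the error through Fisher information and find the diagonal Gaussian noise that maximizes the bound. They note that the bound is not tight, and leave better bounds and other defenses open.

We show that the trade-off over all unbiased defenses is very different. Their utility sees only the component of the noise along the client's own gradient. Shrinking this component makes the Fisher information diverge, yet it tells the attacker little more than one equation in $m$ unknowns. The difficulty is to prove this for a nonlinear model, where the shrunken direction depends on the secret and the number of parameters may be far larger than $m$. Our contributions are:

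- **A robust lower bound.** The Bayesian Cramér–Rao bound of a Gaussian defense transfers to any defense at KL divergence $K$ from it. The loss depends only on $K/m$ and is optimal within a factor $e$ (Theorem 1).
- **An exponentially better defense.** For every smooth model, the utility cost of a Gaussian defense can be divided by $e^{o(m)}$ while its guarantee changes by a factor $1-o(1)$. The new defense is unbiased and adds no more noise in any direction (Theorem 2).
- **A lossless defense.** For networks with a dense first layer, a logarithmic moment condition allows the cost to be zero (Theorem 3).
- **The limit of improvement.** The exponent in Theorem 2 is optimal among all unbiased defenses. For Gaussian data we find the exact asymptotic worst-case trade-off (Theorem 4).

Section 2 fixes the setting. Section 3 states the results and the algorithm, and Section 4 gives examples. The theorems are proved in Appendix A.

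### 1.1 Related Works

Fisher information has been used to measure leakage and design noise by Farokhi and Sandberg (2019), Hannun et al. (2021) and Guo et al. (2022). Maeng et al. (2023) and Chen et al. (2024) use the Bayesian Cramér–Rao bound, which also covers biased attackers. All these guarantees use the Fisher information of the defense itself. Proposition 1 explains why we need a different argument. Cairney-Leeming et al. (2026) use mutual information to show that a concentrated differential privacy budget of $o(m)$ prevents reconstruction. We use the same classical passage from information to error, but our defenses need not be differentially private.

CENSOR (Zhang et al., 2025) releases an update orthogonal to the gradient. Here the noise is orthogonal and the update is unbiased. Altering an isotropic random vector only along the private direction is the idea behind the locally private mechanisms of Bhowmick et al. (2018) and Asi et al. (2022), and the simple bound in Theorem 4(a) is in that spirit. Theorems 2 and 3 apply at every noise level, including those where the Gaussian defense already leaks of order $m$ nats.

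The closest result to Theorem 1 is due to Fauß et al. (2020). They find the least estimation error in a KL ball around a jointly Gaussian law, which here means a Gaussian prior and an affine gradient map. We keep the prior fixed, and allow non-Gaussian priors and nonlinear maps. The case $K=0$ is Efroimovich's inequality (see Aras et al., 2019).

Our proof uses the Augustin mean of a channel, whose fixed-point and variational descriptions are known (Nakiboğlu, 2019). Applying the Brascamp–Lieb inequality to the conditional laws of an extremal coupling is an idea from entropic optimal transport (Chewi and Pooladian, 2023).

## 2 Preliminaries

**Notations.** The client's data, possibly a batch, is $x\in\mathbb R^m$ with law $\mathcal D$. Labels are fixed. The gradient is $g(x)=\nabla_\Theta L(x,\Theta)\in\mathbb R^d$, and $Dg$ is its $d\times m$ Jacobian in $x$. We write $h$ for differential entropy and $I$ for mutual information. Logarithms are natural.

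### 2.1 Defenses and Training Utility

A defense $S$ assigns to each $x$ a distribution $S(x)$ for the shared vector $y\in\mathbb R^d$. The attacker knows $\mathcal D$, $g$ and $S$. Following Chen et al. (2024), define

$$B(S)=\inf_R\mathbb E\|R(y)-x\|^2,\qquad U_1(S)=\mathbb E\,[g(x)\cdot y],\qquad C(S)=\mathbb E\operatorname{Var}\big(g(x)\cdot y\mid x\big).$$

These are the reconstruction error, the first-order utility and the *utility cost*. Their second-order utility is $U_2=-C$.

A defense is *unbiased* if $\mathbb E[y\mid x]=g(x)$. All unbiased defenses have $U_1=\mathbb E\|g\|^2$, so they are compared by $C$. An unbiased defense with $C=0$ is *lossless*: both its utilities equal those of the undefended gradient.

### 2.2 The Bayesian Cramér–Rao Lower Bound

For a density $f$ with $\sqrt f\in W^{1,2}(\mathbb R^m)$, let $J(f)=4\int\nabla\sqrt f\,(\nabla\sqrt f)^\top$.

**Assumption 1 (Prior).** $\mathcal D$ has a finite second moment and a density $p$ with $\sqrt p\in W^{1,2}(\mathbb R^m)$. We write $J_P=J(p)$.

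**Assumption 2 (Model).** The map $g$ is locally Lipschitz, and $\mathbb E\|g\|^2$ and $\mathbb E\|Dg\|_F^2$ are finite.

For $\Sigma\succ0$, the Gaussian defense $S_\Sigma(x)=\mathcal N(g(x),\Sigma)$ has Fisher information matrix $J_F=Dg^\top\Sigma^{-1}Dg$. Put $J_\Sigma=J_P+\mathbb EJ_F$. Our benchmark is

$$B_0(\Sigma):=\frac{m}{(\det J_\Sigma)^{1/m}}\ \ge\ \frac{m^2}{\mathbb E\operatorname{tr}J_F+m\lambda_{\max}(J_P)},\tag{1}$$

where the inequality follows from AM–GM. The right side is the bound in Theorem 1 of Chen et al., written with the data dimension and the largest eigenvalue of $J_P$. Every guarantee below in terms of $B_0(\Sigma)$ therefore also holds in terms of their bound. In particular, $\Sigma$ may be the optimal covariance of their Theorem 2.

## 3 Methodology

We first observe that searching a larger class of defenses cannot remove the linear dependence on $C$, as long as one evaluates the right side of (1) on the defense itself.

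**Proposition 1.** *Let $S$ be unbiased with densities $f_x$ and Fisher information $J_F$. Suppose $\int f_x=1$ and $\int yf_x=g(x)$ can be differentiated under the integral. Then*

$$C(S)\cdot\mathbb E\operatorname{tr}J_F\ge\big(\mathbb E\|Dg^\top g\|\big)^2$$

*whenever both factors on the left are finite.*

*Proof.* Differentiating gives $Dg^\top g=\mathbb E[(g\cdot(y-g))\,\nabla_x\log f_x(y)\mid x]$. Take norms and expectations, and apply Cauchy–Schwarz. ∎

We will instead use the Fisher information of a nearby Gaussian defense.

### 3.1 A Robust Reconstruction Error Lower Bound

**Theorem 1 (Robust Bayesian Cramér–Rao Bound).** *Under Assumptions 1 and 2, let $S$ be any defense with*

$$K=\mathbb E\,\mathrm{KL}\big(S(x)\,\|\,\mathcal N(g(x),\Sigma)\big)<\infty .$$

*Let $\theta\in(0,1]$ solve $\theta-1-\log\theta=K/m$. Then*

$$B(S)\ \ge\ \theta^2B_0(\Sigma)\ \ge\ \exp\left(-\frac{2K}m-2\min\Big\{1,\sqrt{2K/m}\Big\}\right)B_0(\Sigma).$$

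The defense $S$ may be biased, non-Gaussian and discontinuous in $x$. The factor $\theta^2$ does not involve $d$.

**Remark 1.** The factor is optimal within $e^{1-\theta}\le e$ for every $K$ and $m$. Take $g(x)=x$, $\Sigma=I$ and $S(x)=\mathcal N(x,\omega I)$, where $\omega\le1$ solves $\omega-1-\log\omega=2K/m$. For $\mathcal D=\mathcal N(0,\tau^2I)$, the ratio $B(S)/B_0$ tends to $\omega$ as $\tau\to\infty$. Since $\omega\le\theta$, we have $\omega/\theta^2=e^{2(1-\theta)-(1-\omega)}\le e^{1-\theta}$.

### 3.2 Deflated Gradient Noise

**Definition 1.** Let $V(x)$ be a measurable $d\times k$ matrix of rank $k$, and let $\delta\in[0,1]$. *Deflated gradient noise* is the defense

$$S_{\Sigma,\delta}(x)=\mathcal N\Big(g(x),\ \Sigma-(1-\delta^2)\,\Sigma V(V^\top\Sigma V)^{-1}V^\top\Sigma\Big).$$

The *standard choice* is $k=1$ and $V(x)=g(x)$, with any fixed nonzero vector where $g(x)=0$.

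Given $x$, the original noise is distributed as the deflated noise plus an independent centered Gaussian. By Jensen's inequality, deflation does not increase the expectation of any convex function of the update. Thus the gain below does not come from adding noise in directions that $C$ ignores.

For $\delta>0$, Theorem 1 applies with $K\le k\log(1/\delta)$. Because deflation has low rank, we can also make the lower-order factor uniform in $\delta$.

**Theorem 2 (Deflated Gradient Noise).** *Under Assumptions 1 and 2, for every $V$ and every $\delta\in(0,1]$,*

$$B(S_{\Sigma,\delta})\ \ge\ \delta^{2k/m}\,e^{-4\sqrt{k/m}}\,B_0(\Sigma).$$

*The defense is unbiased. If $g(x)$ lies in the range of $V(x)$ for all $x$, then $C(S_{\Sigma,\delta})=\delta^2C(S_\Sigma)$.*

**Remark 2.** The lower bound does not use that the mean is a gradient. It also applies after clipping, or on the coordinates kept by a fixed pruning set.

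Larger $k$ preserves more than the loss. Suppose the batch has $b$ samples in $\mathbb R^n$ and the model has $c$ outputs, with $bc\le d$. Let the range of $V$ contain the parameter gradients of all $bc$ outputs. Then the noise in every linearized prediction on the batch is multiplied by $\delta$, and $k/m=c/n$.

### 3.3 Lossless Gradient Noise

At $\delta=0$, the standard choice gives $g(x)\cdot y=\|g(x)\|^2$ almost surely. The law of $y$ is then supported on a hyperplane that moves with $x$, so $K$ is infinite and Theorem 2 gives nothing. A guarantee survives when nearby inputs give sufficiently different hyperplanes.

Let $x=(x_1,\dots,x_b)$ with $x_j\in\mathbb R^n$, so that $m=bn$. A model has a *dense first layer* if its parameters include a matrix $W$ on which the loss depends only through $Wx_1,\dots,Wx_b$. The rest of the model is arbitrary. Let $a_j(x)=\partial L/\partial(Wx_j)$ be the backpropagated vectors, and set

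$$\gamma=\mathbb E\log_+\frac{\|g(x)\|}{\operatorname{dist}\big(a_1,\operatorname{span}(a_2,\dots,a_b)\big)}.$$

For $b=1$ the denominator is $\|a_1\|$. We set $\gamma=\infty$ if it vanishes with positive probability.

**Theorem 3 (Lossless Gradient Noise).** *Under Assumptions 1 and 2, suppose the model has a dense first layer, $n\ge b+3$ and $\gamma<\infty$. Let $\kappa$ be the condition number of $\Sigma$. With the standard choice of $V$, the defense $S_{\Sigma,0}$ is lossless and*

$$B(S_{\Sigma,0})\ \ge\ \left(1-\frac4{\sqrt m}-\frac{4\gamma+7+\log\big(\kappa(m+1)\operatorname{tr}J_\Sigma\big)}{m}\right)B_0(\Sigma).$$

The factor is $1-o(1)$ whenever $\gamma=o(m)$ and $\kappa\operatorname{tr}J_\Sigma\le e^{o(m)}$.

### 3.4 The Optimal Worst-Case Trade-off

Some condition on the model is necessary in Theorem 3. Without one, Theorem 2 is asymptotically exact.

**Theorem 4 (Optimality).** *Let $\mathcal D=\mathcal N(0,I_m)$.*

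*(a) For every measurable $g$ with $0<U_1=\mathbb E\|g\|^2<\infty$ and every $\nu>0$, some deflated defense has $C=\nu U_1^2$ and*

$$B\ge m\Big(\frac{\nu}{1+\nu}\Big)^{1/m}.$$

*(b) Fix $\lambda\in(0,1)$ and $\varepsilon>0$. For all large $m$ and every $d\ge1$, there are a smooth bounded gradient map $g$ and a covariance $\Sigma$ with $B_0(\Sigma)\ge(1-\varepsilon)m$ and $C(S_\Sigma)\ge U_1^2$, such that every unbiased defense satisfies*

$$C(S)\le\lambda^mC(S_\Sigma)\quad\Longrightarrow\quad B(S)\le(\lambda+\varepsilon)m .$$

Taking $\delta^2=\lambda^m$ in (b) shows that no unbiased defense can improve the factor $\delta^{2/m}$ for all models. Together, the two parts give the exact worst-case trade-off:

$$\lim_{m\to\infty}\ \frac1m\ \inf_g\ \sup\big\{B(S):\ S\text{ unbiased},\ C(S)\le\lambda^mU_1^2\big\}=\lambda .$$

### 3.5 Algorithm Design

**Algorithm 1: Deflated Gradient Noise (standard choice)**

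**Input:** gradient $g\ne0$, data-independent covariance $\Sigma$, and $\delta\in[0,1]$.

1. Sample $\xi\sim\mathcal N(0,\Sigma)$.
2. Return $\displaystyle y=g+\xi-(1-\delta)\,\frac{g\cdot\xi}{g^\top\Sigma g}\,\Sigma g$.

For diagonal $\Sigma$ this takes $O(d)$ operations and no further differentiation.

## 4 Examples

### 4.1 Image Dimensions

The table evaluates Theorem 2 with $k=1$ when the utility cost is divided by $10^{12}$. The entries are values of the bound and do not come from experiments.

| Data | $m$ | Fraction of the guarantee kept |
|---|---|---|
| One MNIST image | 784 | at least 0.83 |
| One CIFAR-10 image | 3,072 | at least 0.92 |
| Sixteen MNIST images | 12,544 | at least 0.96 |

### 4.2 Separation from Parameter-Specific Noise

The improvement also holds for the true error. Let $x\sim\mathcal N(0,I_m)$ and $L=\Theta\cdot x$, so that $g(x)=x$ and $\gamma=O(\log m)$. Theorem 3 with $\Sigma=mI$ gives a defense with $C=0$ and $B=(1-o(1))m$.

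Now take any unbiased defense whose coordinates are uncorrelated given $x$. This includes the data-dependent noise in Algorithm 1 of Chen et al. Its cost is $C=\sum_i\mathbb E\,x_i^2(y_i-x_i)^2$. Let the attacker clip each $y_i$ to $[-T,T]$. Splitting according to whether $|x_i|\ge\tau$ gives

$$\frac Bm\le\frac{2C}{m\tau^2}+8T^2\tau+2\,\mathbb E(|x_1|-T)_+^2 .$$

Let $m\to\infty$, then $\tau\to0$, then $T\to\infty$. It follows that $B=o(m)$ whenever $C=o(m)$. The same holds for $S_\Sigma$ with any fixed full covariance, since there $B\le\operatorname{tr}\Sigma=C$.

### 4.3 A Two-Layer Network

Consider the network $\sum_{r=1}^Nv_r\tanh(w_r\cdot x)$ with logistic loss and one standard Gaussian sample. The derivative of the loss cancels in the ratio defining $\gamma$, and

$$\frac{\|g\|}{\|a_1\|}\le\|x\|+\frac{\sqrt N\,e^{2|w_1\cdot x|}}{|v_1|}.$$

If $\|w_1\|\le1$ and $|v_1|\ge1/N$, then $\gamma=O(\log(mN))$. When $N$, $\kappa$ and $\operatorname{tr}J_\Sigma$ are polynomial in $m$, the lossless defense keeps a $1-O(m^{-1/2})$ fraction of the guarantee.

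## 5 Discussion

Under the utility of Chen et al. (2024), the guarantee of a Gaussian defense can be nearly kept at a tiny fraction of its cost for every smooth model, and at no cost for a broad class of networks. Theorem 4 gives the exact limit in the worst case.

These results also show a weakness of that utility measure. Deflation leaves the noise in the other $d-k$ directions unchanged, and this noise still affects other samples and later steps. We do not claim that it is harmless to training. A measure that charges for only $o(m)$ directions cannot capture its effect.

Our guarantees concern the mean squared error after one release, under a continuous prior. They do not prevent membership inference: at $\delta=0$, an attacker who holds a candidate $x$ can test whether $g(x)\cdot y=\|g(x)\|^2$. Theorems 1 to 3 preserve the bound $B_0(\Sigma)$, which may be smaller than the true error of $S_\Sigma$. They also need a locally Lipschitz gradient map, whereas Theorem 4(a) covers ReLU networks too. The exact constant in Theorem 1 remains open.

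## A MISSING PROOFS

### A.1 Standard Facts and Reductions

Let $\varphi$ denote the standard Gaussian density. We use the following facts.

- **(F1) Maximum entropy** (Cover and Thomas, 2006). If $h(x)$ is finite, every $R$ satisfies $\mathbb E\|R(y)-x\|^2\ge\frac m{2\pi e}\exp\big(\frac2m(h(x)-I(x;y))\big)$.
- **(F2) Stam's inequality** (see Carlen, 1991). If $f$ has a finite second moment and $\sqrt f\in W^{1,2}(\mathbb R^m)$, then $h(f)\ge\frac m2\log(2\pi e)-\frac12\log\det J(f)$. This follows from the trace form by a linear change of variables.
- **(F3) Brascamp and Lieb (1976).** A density proportional to $\varphi e^{-\psi}$, with $\psi$ convex, has covariance at most the identity.
- **(F4) Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **(F5) Hardy's inequality.** For $u\in W^{1,2}(\mathbb R^3)$, $\int u(z)^2\|z\|^{-2}\,dz\le4\int\|\nabla u\|^2$.
- **(F6)** Mutual information is lower semicontinuous under weak convergence of the joint law.

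Assumption 1 and (F2) show that $h(x)$ is finite. Define

$$I_0=h(x)-\tfrac m2\log(2\pi e)+\tfrac12\log\det J_\Sigma .$$

By (F1),

$$I(x;y)\le I_0+\Delta\quad\Longrightarrow\quad B(S)\ge e^{-2\Delta/m}B_0(\Sigma).\tag{2}$$

**Whitening.** In Sections A.2 to A.5, we replace $y$ by $\Sigma^{-1/2}y$ and put $G=\Sigma^{-1/2}g$. The Gaussian defense then has density $\varphi_x(y)=\varphi(y-G(x))$. Deflated noise has covariance $I-(1-\delta^2)UU^\top$, where the columns of $U(x)$ are an orthonormal basis for the range of $\Sigma^{1/2}V(x)$.

**Truncation.** It suffices to prove our upper bounds on mutual information for bounded $G$. To see this, let $G_r$ be the projection of $G$ onto the ball of radius $r$. Set $y_r=y-G(x)+G_r(x)$, keeping the noise and $U(x)$ unchanged. This preserves $K$. It does not increase $I_0$, since $DG_r^\top DG_r\preceq DG^\top DG$ almost everywhere. Finally, $y_r\to y$ almost surely, so (F6) applies. We therefore assume $\|G\|\le r$ in these bounds.

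### A.2 An Extremal Channel

**Lemma 1.** *For each $\beta>0$ there is a probability density $q$ on $\mathbb R^d$ with the following properties.*

1. *The function $i_x(y)=\log(\varphi_x(y)/q(y))$ is smooth, concave and $2r$-Lipschitz in $y$.*
2. *The channel $\pi_x=\varphi_xe^{\beta i_x}/Z(x)$, where $Z(x)$ is the normalizing constant, has output density $q$.*
3. *Its mutual information $I_\beta$ is at most $I_0+m\log(1+\beta)$.*

*Proof.* Put $\alpha=1+\beta$. Let $\mathcal K$ be the set of convex $r$-Lipschitz functions $\psi:\mathbb R^d\to\mathbb R$ with $\psi(0)=0$. This set is convex, and by Arzelà–Ascoli it is compact under locally uniform convergence. For $\psi\in\mathcal K$ define

$$M_\psi(x)=\int e^{\alpha G(x)\cdot y-\beta\psi(y)}\varphi(y)\,dy,\qquad(\mathcal T\psi)(y)=\frac1\alpha\log\mathbb E_x\frac{e^{\alpha G(x)\cdot y}}{M_\psi(x)}-c_\psi,$$

where $c_\psi$ makes $(\mathcal T\psi)(0)=0$.

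The function $M_\psi$ is bounded above and away from zero, uniformly in $x$ and $\psi$. The function $\mathcal T\psi$ is smooth and convex. Its gradient is a weighted average of $G$, so $\mathcal T\psi\in\mathcal K$. Dominated convergence and equicontinuity show that $\mathcal T$ is continuous. By the Schauder–Tychonoff theorem, it has a fixed point $\psi$.

Set

$$\pi_x(y)=\frac{\varphi(y)\,e^{\alpha G(x)\cdot y-\beta\psi(y)}}{M_\psi(x)} .$$

The fixed-point equation gives $q:=\mathbb E_x\pi_x=\varphi\,e^{\psi+\alpha c_\psi}$. Hence

$$i_x(y)=G(x)\cdot y-\tfrac12\|G(x)\|^2-\psi(y)-\alpha c_\psi ,$$

and $\pi_x$ is proportional to $\varphi_xe^{\beta i_x}$. This proves properties 1 and 2.

For almost every $x$, the score of this channel is

$$\nabla_x\log\pi_x(y)=\alpha\,DG(x)^\top\big(y-\mathbb E_{\pi_x}y\big).$$

By (F3), $\operatorname{Cov}(\pi_x)\preceq I$. The Fisher information of $\pi$ is therefore at most $\alpha^2DG^\top DG$.

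For fixed $y$, the function $x\mapsto\sqrt{\pi_x(y)}$ is bounded and locally Lipschitz, and its gradient is bounded by a multiple of $\|DG\|$. So the posterior $p(x\mid y)=p(x)\pi_x(y)/q(y)$ satisfies the hypotheses of (F2). Its score is the sum of the prior score and the channel score. The latter has mean zero given $x$, so

$$\mathbb E\,J\big(p(\cdot\mid y)\big)\preceq J_P+\alpha^2\,\mathbb E\,DG^\top DG\preceq\alpha^2J_\Sigma .$$

By (F2) and the concavity of $\log\det$,

$$h(x\mid y)\ge\tfrac m2\log(2\pi e)-\tfrac12\log\det J_\Sigma-m\log\alpha .$$

This is property 3. ∎

Every defense with $K<\infty$ has $\mathbb E\|y\|^2<\infty$, so $i_x(y)$ is integrable. Comparing its output law with $q$ gives

$$I(x;y)\le\mathbb E\,\mathrm{KL}(S(x)\|q)=K+\mathbb E_S\,i_x(y).\tag{3}$$

By property 2, equality holds for $S=\pi$.

### A.3 Proof of Theorem 1

Write $I(S)$ and $K(S)$ for the mutual information and the divergence of a defense. For $t\in[0,1)$, let

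$$\Lambda(t)=\sup_{S:\,K(S)<\infty}\big\{tI(S)-K(S)\big\}.$$

For $t>0$, apply Lemma 1 with $\beta=t/(1-t)$. By (3),

$$tI(S)-K(S)\le(1-t)\big(\beta\,\mathbb E_Si_x-K(S)\big)=(1-t)\big(\mathbb E\log Z(x)-\mathbb E\,\mathrm{KL}(S(x)\|\pi_x)\big).$$

The channel $\pi$ gives equality and maximizes the right side. Thus $\Lambda(t)$ is finite and attained by $\pi$. Consequently $I_\beta$ is a subgradient at $t$ of the convex function $\Lambda$.

We have $\Lambda(0)=0$, and the Gaussian defense shows that $\Lambda\ge0$. By convexity, $\Lambda$ is continuous at $0$. Since $1+\beta=1/(1-t)$, integrating the bound on the subgradients gives

$$\Lambda(t)\le\int_0^t\big(I_0-m\log(1-s)\big)\,ds=tI_0+m\big(t+(1-t)\log(1-t)\big).$$

Therefore

$$I(S)\le I_0+\frac{K+m\big(t+(1-t)\log(1-t)\big)}t .$$

If $K=0$, let $t\to0$. Otherwise take $t=1-\theta$ and substitute $K=m(\theta-1-\log\theta)$. In both cases $I(S)\le I_0-m\log\theta$, and (2) gives $B(S)\ge\theta^2B_0(\Sigma)$.

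The second inequality follows from $\log\theta=-K/m-(1-\theta)$ and $(1-\theta)^2/2\le K/m$. ∎

### A.4 Proof of Theorem 2

We bound the last term of (3) uniformly in $\delta$.

**Lemma 2.** *Take $\beta=\sqrt{k/m}$ in Lemma 1. For deflated noise of rank $k$ and any $\delta\in[0,1]$,*

$$\mathbb E\,i_x(y)\le I_0+2\sqrt{mk}.$$

*Proof.* Fix $x$. Write $y=G(x)+Us+w$, with $s\in\mathbb R^k$ and $w$ orthogonal to the columns of $U$. Let $j(s,w)=i_x(y)$. Under the deflated defense, $s\sim\mathcal N(0,\delta^2I_k)$ and $w$ is an independent standard Gaussian on the orthogonal complement. Define

$$F(s)=\log\mathbb E_w\,e^{\beta j(s,w)} .$$

This function is $C^1$ and Lipschitz, and it is concave by (F4). Applying Jensen's inequality first in $s$ and then in $w$,

$$\beta\,\mathbb E\,j(s,w)\le\beta\,\mathbb E_w\,j(0,w)\le F(0).\tag{4}$$

Under $\pi_x$, the variable $s$ has density proportional to $e^{F(s)-\|s\|^2/2}$. Integration by parts gives $\mathbb E_{\pi_x}[s\cdot(s-\nabla F(s))]=k$. Concavity gives $F(0)\le F(s)-s\cdot\nabla F(s)$. Hence

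$$F(0)\le\mathbb E_{\pi_x}F(s)+k.\tag{5}$$

Under $\pi_x$, the law of $w$ given $s$ has density $e^{\beta j(s,w)-F(s)}$ relative to the standard Gaussian. Its KL divergence from that Gaussian is nonnegative, so

$$F(s)\le\beta\,\mathbb E_{\pi_x}[j\mid s].\tag{6}$$

Combine (4)–(6) and average over $x$. Equality in (3) shows that $\mathbb E_\pi i_x=I_\beta-K(\pi)\le I_\beta$. Thus

$$\mathbb E\,i_x(y)\le I_\beta+k/\beta\le I_0+m\beta+k/\beta=I_0+2\sqrt{mk}.\qquad∎$$

Deflated noise has $K=\frac k2(\delta^2-1-\log\delta^2)\le k\log(1/\delta)$. By (3) and Lemma 2, we may apply (2) with $\Delta=k\log(1/\delta)+2\sqrt{mk}$. This proves the error bound.

In the original coordinates, any $v$ in the range of $V(x)$ satisfies $\operatorname{Var}(v\cdot y\mid x)=\delta^2v^\top\Sigma v$. Taking $v=g(x)$ proves the claim about $C$. ∎

### A.5 Proof of Theorem 3

At $\delta=0$, $I(x;y)$ may be infinite. We bound the information about a blurred copy of $x$ instead. For $k=1$, write $u(x)$ for the unit vector $U(x)$, and let

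$$\sigma(x,x')=\sqrt{1-(u(x)\cdot u(x'))^2}.$$

**Lemma 3.** *Let $y$ be the output of rank-one deflated noise with $\delta\in[0,1]$. Let $T$ be a random vector that is independent of $y$ given $x$. Given $T$, draw $x'$ from the conditional law of $x$, independently of $x$. Then*

$$I(T;y)\le I_0+2\sqrt m+A,\qquad A=\mathbb E\log\mathbb E\big[\sigma(x,x')^{-1}\mid x,T\big].$$

*Proof.* By (F6), we may assume $\delta>0$. Let $f_x$ be the density of $y$ given $x$. The density of $y$ given $T$ is $\bar f_T=\mathbb E[f_{x'}\mid T]$. With $q$ as in Lemma 2,

$$I(T;y)\le\mathbb E\log\frac{\bar f_T(y)}{q(y)}=\mathbb E\log\frac{\bar f_T(y)}{\varphi_x(y)}+\mathbb E\,i_x(y).$$

Lemma 2 bounds the second term. By Jensen's inequality given $(x,T)$, the first is at most

$$\mathbb E\log\mathbb E\Big[\int\frac{f_x}{\varphi_x}\,f_{x'}\,dy\ \Big|\ x,T\Big].$$

With $s=u(x)\cdot(y-G(x))$, we have $f_x/\varphi_x=\delta^{-1}\exp(-(\delta^{-2}-1)s^2/2)$. Under $f_{x'}$, the variable $s$ is Gaussian with variance

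$$v=1-(1-\delta^2)(u(x)\cdot u(x'))^2\ge\sigma(x,x')^2 .$$

For $c\ge0$ and any mean, $\mathbb Ee^{-cs^2/2}\le(1+cv)^{-1/2}$. Hence

$$\int\frac{f_x}{\varphi_x}\,f_{x'}\,dy\le\big(\delta^2+(1-\delta^2)v\big)^{-1/2}\le\sigma(x,x')^{-1}.\qquad∎$$

By the truncation argument, Lemma 3 also holds for unbounded $G$. We now apply it to the given model.

**Step 1: angles between gradients.** Let

$$\rho(x)=\operatorname{dist}\big(a_1,\operatorname{span}(a_2,\dots,a_b)\big)\big/\|g(x)\| .$$

The block of $g(x)$ belonging to $W$ is $\Gamma(x)=\sum_ja_j(x)x_j^\top$. Almost surely $a_1\ne0$ and the $x_j$ are linearly independent, so $g(x)\neq0$.

Let $P_x$ be the projection of $\mathbb R^n$ onto the orthogonal complement of $x_1,\dots,x_b$. It has rank at least $3$, and $\Gamma(x)P_x=0$. For any scalar $c$,

$$\|g(x')-c\,g(x)\|\ge\|\Gamma(x')P_x\|_F\ge\rho(x')\,\|g(x')\|\,\|P_xx_1'\| .$$

For the second inequality, multiply $\Gamma(x')P_x$ on the left by the unit vector along the component of $a_1(x')$ orthogonal to the other $a_j(x')$. It follows that

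$$\sigma(x,x')=\min_c\frac{\|\Sigma^{1/2}(g(x')-c\,g(x))\|}{\|\Sigma^{1/2}g(x')\|}\ge\kappa^{-1/2}\rho(x')\,\|P_xx_1'\|.\tag{7}$$

**Step 2: bounding $A$.** Let $\tilde x=x+\eta z$, where $z$ is an independent standard Gaussian and $\eta^2=B_0(\Sigma)/m^2$. Let $\ell=\lceil\log_+(1/\rho(x))\rceil$, and take $T=(\tilde x,\ell)$.

Write $p_{\tilde x}$ for the posterior density of $x$ given $\tilde x$. Adding scores as in Lemma 1, and using $B_0(\Sigma)\ge m^2/\operatorname{tr}J_\Sigma$, gives

$$\mathbb E\operatorname{tr}J(p_{\tilde x})=\operatorname{tr}J_P+m/\eta^2\le(m+1)\operatorname{tr}J_\Sigma .\tag{8}$$

For fixed $x$, choose three orthonormal directions for $x_1'$ in the range of $P_x$. Apply (F5) to $\sqrt{p_{\tilde x}}$ in these three coordinates, and integrate over the others. Together with Cauchy–Schwarz, this yields

$$\int\frac{p_{\tilde x}(x')}{\|P_xx_1'\|}\,dx'\le\sqrt{\operatorname{tr}J(p_{\tilde x})}.$$

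Given $T$, the density of $x'$ is at most $p_{\tilde x}/\Pr(\ell\mid\tilde x)$, and $1/\rho(x')\le e^\ell$. So (7) gives

$$\mathbb E\big[\sigma(x,x')^{-1}\mid x,T\big]\le\frac{\sqrt\kappa\;e^\ell\sqrt{\operatorname{tr}J(p_{\tilde x})}}{\Pr(\ell\mid\tilde x)} .$$

We have $\mathbb E\ell\le\gamma+1$. Comparison with the distribution $2^{-\ell-1}$ bounds the Shannon entropy:

$$H(\ell\mid\tilde x)\le H(\ell)\le(\mathbb E\ell+1)\log2 .$$

Thus $\mathbb E\ell+H(\ell\mid\tilde x)\le2\gamma+3$. Taking expected logarithms above, and using Jensen's inequality and (8), we obtain

$$A\le2\gamma+3+\tfrac12\log\big(\kappa(m+1)\operatorname{tr}J_\Sigma\big).\tag{9}$$

**Step 3: removing the blur.** Since $z$ is independent of $(x,y)$, the least error in estimating $\tilde x$ from $y$ is $B(S_{\Sigma,0})+m\eta^2$. Also $h(\tilde x)\ge h(x)$ and $I(\tilde x;y)\le I(T;y)$. By (F1) and Lemma 3,

$$B(S_{\Sigma,0})+\frac{B_0(\Sigma)}m\ \ge\ \exp\Big(-\frac4{\sqrt m}-\frac{2A}m\Big)B_0(\Sigma).$$

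The error bound follows from (9) and $e^{-t}\ge1-t$. The defense is lossless because it is unbiased and its covariance annihilates $g(x)$. ∎

### A.6 Proof of Theorem 4

**Part (a).** Use the standard choice of $V$, with $\Sigma=(1+\nu)U_1I$ and $\delta^2=\nu/(1+\nu)$. Then $C=\delta^2(1+\nu)U_1^2=\nu U_1^2$. Moreover,

$$I(x;y)\le\mathbb E\,\mathrm{KL}\big(S_{\Sigma,\delta}(x)\,\|\,\mathcal N(0,\Sigma)\big)=\frac12\Big(\delta^2-1-\log\delta^2+\frac1{1+\nu}\Big)=\log\frac1\delta .$$

By (F1), $B\ge m\delta^{2/m}$.

**Part (b).** We construct a gradient that encodes a quantized copy of $x$. We may assume $\lambda+\varepsilon<1$.

By Shannon's source coding theorem, long blocks of standard Gaussians can be quantized at any rate $\mathsf R>0$ with squared error per coordinate arbitrarily close to $e^{-2\mathsf R}$ (Cover and Thomas, 2006, Chapter 10). Choose a rate slightly below $\frac12\log(1/\lambda)$. This gives a block length $n_0$ and $M\ge2$ distinct points $c_0,\dots,c_{M-1}\in\mathbb R^{n_0}$ with

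$$M^2\lambda^{n_0}<1,\qquad\mathbb E\min_j\|z-c_j\|^2\le n_0(\lambda+\varepsilon/2)\quad\text{for }z\sim\mathcal N(0,I_{n_0}).$$

Implicit constants below may depend on this fixed codebook.

Let $j(z)$ be the index of the nearest codeword. Let $\tilde j$ be its convolution with a smooth probability density rescaled to have support in the ball of radius $m^{-2}$. Then $0\le\tilde j\le M-1$ and $\|\nabla\tilde j\|=O(m^2)$. Also $\tilde j=j$ except within distance $m^{-2}$ of finitely many hyperplanes, an event of probability $O(m^{-2})$.

Split $x$ into $b_0=\lfloor m/n_0\rfloor$ blocks $x^{(0)},\dots,x^{(b_0-1)}$ and fewer than $n_0$ remaining coordinates. Put $N=M^{b_0}$, and define

$$g_1(x)=N+\sum_{l=0}^{b_0-1}M^l\,\tilde j(x^{(l)}),\qquad g=(g_1,0,\dots,0),\qquad\Sigma=m^4N^2I .$$

This $g$ is the gradient of the loss $\Theta\cdot g(x)$. It satisfies $N\le g_1\le2N$ and $\|\nabla g_1\|=O(m^2N)$. Hence $\operatorname{tr}J_\Sigma=m+O(1)$ and $B_0(\Sigma)\ge m-O(1)$. Since $U_1\le4N^2$, we also have $C(S_\Sigma)=m^4N^2U_1\ge U_1^2$.

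Let $S$ be unbiased with $C(S)\le\lambda^mC(S_\Sigma)$. Its cost is $\mathbb E\,g_1^2(y_1-g_1)^2$, so

$$\mathbb E(y_1-g_1)^2\le\frac{C(S)}{N^2}\le4m^4N^2\lambda^m\le4m^4(M^2\lambda^{n_0})^{b_0}=o(1).$$

The attacker rounds $y_1-N$ to the nearest element of $\{0,\dots,N-1\}$ and reads its base-$M$ digits. It outputs the corresponding codewords, with zeros in the remaining coordinates.

By Chebyshev's inequality and a union bound over the blocks, all digits equal $j(x^{(l)})$ with probability $1-o(1)$, uniformly in $S$. Every possible output has squared norm $O(m)$. The output is therefore within mean squared distance $o(m)$ of the quantized copy of $x$. Minkowski's inequality gives

$$B(S)\le(\lambda+\varepsilon/2+o(1))\,m,$$

which is at most $(\lambda+\varepsilon)m$ for large $m$. ∎
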